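# Distributional Collapse Does Not Preserve the Mean: A Square-Root Law for Rare Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (RL) agents trained with the quantile Huber loss, or with naive expectile targets, learn return distributions that collapse to a point. This is usually described as a collapse to the mean, which suggests that the value estimate survives. We determine where the collapse actually ends.

For a delayed reward with any finite-variance distribution, we give a formula for the mean learned after $n$ backups that is accurate to $O(\log^{5/2} n)$ standard deviations. It implies that a unit reward obtained with small probability $\varepsilon$ is valued at $(v+o(1))\sqrt{\varepsilon}\,(\pi\log(1/\varepsilon))^{1/4}$ instead of $\varepsilon$, where $v>0$ is a universal constant. The worst-case bias is asymptotic to $v\sqrt{n/2}$ standard deviations. With $K$ fixed fractions and a long delay, it is asymptotic to $\frac v2\sqrt{\log K}$ standard deviations, so it diverges as the representation is refined.

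## 1 Introduction

Quantile-based agents such as QR-DQN and IQN (Dabney et al., 2018a,b) are normally trained with an asymmetric Huber loss. On small errors this loss is quadratic, so it fits expectiles, which the next backup then treats as samples. Rowland et al. (2019) observed that using expectiles in this way makes the variance vanish. Jullien et al. (2025) found the same effect in Huber-based IQN, described it as a collapse to the mean, and proposed dual expectile-quantile regression to prevent it.

Their illustration is a chain with a symmetric terminal reward, where symmetry forces the learned mean to be correct. We ask what happens on the same chain without symmetry: *to which number does the distribution collapse?* A risk-neutral agent acts on this number alone.

Our contributions are the following:

- We prove a sharp $L^p$ inequality for the map from a distribution to its expectile function. We use it to construct distributions that this map only translates (Lemmas 1 and 2).
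- We express the learned mean of every finite-variance reward as a sum of the speeds of these translations, up to a polylogarithmic error (Theorem 3).
- We deduce a square-root law for rare rewards, and the worst-case bias with its sharp constant, for both sampled and fixed fractions (Corollaries 4 and 5, Theorem 6).

## 2 Background

### 2.1 Expectile and quantile Huber regression

For an integrable random variable $X$ and $\tau\in(0,1)$, the expectile $E_X(\tau)$ is the unique solution $e$ of
$$\tau\,\mathbb E(X-e)_+=(1-\tau)\,\mathbb E(e-X)_+ .$$
This is the first-order condition of the asymmetric squared loss (Newey and Powell, 1987). For instance, a Bernoulli variable $B_\varepsilon$ with mean $\varepsilon$ has
$$E_{B_\varepsilon}(1-s)=\frac{(1-s)\varepsilon}{(1-s)\varepsilon+s(1-\varepsilon)}.\tag{1}$$

We write $\Phi X$ for the function $E_X$, viewed as a random variable on $(0,1)$ with Lebesgue measure. This is what an agent with uniformly sampled fractions passes to the next backup. With $K$ fixed fractions, it passes the step function $\Phi_KX$, equal to $E_X(\frac{2k-1}{2K})$ on the cell $(\frac{k-1}K,\frac kK]$. We set $\Phi_\infty=\Phi$.

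Each $\Phi_K$ depends only on the law of its argument and is monotone. It commutes with translations and positive scalings, and in law with $X\mapsto -X$.

The quantile Huber loss with threshold $\kappa$ is proportional to the expectile loss on errors of size at most $\kappa$. If the target lies in an interval of length at most $\kappa$, both losses are minimized within that interval, so their minimizers agree. Hence *for rewards in $[0,1]$, all results below also apply to the standard Huber loss with $\kappa=1$.*

### 2.2 Delayed rewards

Consider a deterministic chain $s_n\to\dots\to s_1$ with discount $\gamma\in(0,1]$. Its only reward, $X$, is paid on leaving $s_1$, when the episode ends. A tabular agent that minimizes its expected loss at every state learns $\gamma^{n-1}\Phi_K^nX$ at $s_n$. The true value is $\gamma^{n-1}\mathbb EX$. We divide out the discount and study
$$\mu_n^K(X)=\mathbb E\,\Phi_K^nX,\qquad \mu_\infty^K(X)=\lim_{n\to\infty}\mu_n^K(X).$$
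We omit $K$ when $K=\infty$. An agent that acts on its $\frac12$-expectile uses $\mu_{n-1}^K$, which has the same limit. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

## 3 Related Work

### 3.1 Distributional reinforcement learning

The closest works are the observations of collapse by Rowland et al. (2019) and Jullien et al. (2025). Zhang et al. (2026) revisit the same symmetric chain, also describe a collapse toward the mean, and propose a mean-neutral correction of the spread. To our knowledge, the location of the collapse has not been determined before.

For the exact quantile loss and rewards in $[0,1]$, Rowland et al. (2023) bound the value error by $1/(2K(1-\gamma)^2)$, which vanishes as $K\to\infty$. Our results exclude any such vanishing bound for the Huber loss with $\kappa=1$.

### 3.2 Expectiles

Jones (1994) studied the law of $\Phi X$. Koenker (1993) found a distribution whose expectiles equal its quantiles, namely a rescaled Student $t_2$. For tails of index $p$, the ratio of extreme expectiles to extreme quantiles tends to $(p-1)^{-1/p}$ (Bellini et al., 2014; Bellini and Di Bernardino, 2017). This identifies index $2$ as critical. Our Lemma 2 extends Koenker's distribution to unequal tails.

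A single expectile is Lipschitz in the $1$-Wasserstein distance, with a constant that diverges at extreme levels (Bellini et al., 2014; Delbaen, 2013). Lemma 1 controls all levels together. Its proof combines the known dual representation of expectiles with a telescoping argument in the style of the classical proofs of Hardy's inequality.

## 4 Method

The proofs of the numbered results are in the appendix.

### 4.1 Contraction of the expectile operator

**Lemma 1.** *Let $1<p<\infty$ and $K\le\infty$. If $X$ and $Y$ are integrable, defined on the same space, and have equal means, then*
$$\|\Phi_KX-\Phi_KY\|_p\le(p-1)^{-1/p}\|X-Y\|_p.\tag{2}$$
*The constant is optimal for $K=\infty$. Moreover, $\mu^K_\infty$ exists on $L^{5/2}$. With $\theta=(8/9)^{1/5}$, all $X,Y\in L^{5/2}$ satisfy*
$$\|\Phi_K^nX-\mu_\infty^K(X)\|_{5/2}\le C\theta^n\|X-\mathbb EX\|_{5/2},\qquad \|\Phi_K^nX-\Phi_K^nY\|_{5/2}\le C\|X-Y\|_{5/2}.\tag{3}$$

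### 4.2 Distributions that the update only translates

Distributions with tails of order $x^{-2}$ need not collapse. For $a,b\ge0$, let
$$P_{a,b}(\tau)=a(1-\tau)^{-1/2}-b\,\tau^{-1/2}.$$

**Lemma 2.** *There is a unique mean-zero function $W_{a,b}$ on $(0,1)$ such that $W_{a,b}-P_{a,b}\in L^{5/2}$ and*
$$\Phi W_{a,b}=W_{a,b}+V(a,b)$$
*for some constant $V(a,b)$. It satisfies $\|W_{a,b}-P_{a,b}\|_{5/2}\le C(a+b)$. The number $v=V(1,0)$ lies in $(0,1]$, and*
$$V(a,0)=va,\qquad -vb\le V(a,b)\le va.$$

We call $W_{a,b}$ a *wave* and $V(a,b)$ its *speed*. The case $a=b>0$ is Koenker's distribution, which has speed zero.

The proof shows that $v$ is the limit, at a geometric rate, of the increments $\mu_{n+1}-\mu_n$ for the Pareto reward with $\mathbb P(X>x)=x^{-2}$, $x\geq 1$. The first of these increments is $\pi/2-1\approx0.571$.

### 4.3 A formula for the learned mean

Far from the mean, a backup moves each contribution to the variance inward by an exponentially distributed step on the logarithmic scale. Variance that starts $e^t$ standard deviations away thus arrives at the center after about $t$ backups. While it arrives, the center resembles a wave and moves at the corresponding speed.

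To make this precise, let $g_j(t)=e^{-t}t^{j-1}/(j-1)!$ for $t>0$, and $g_j(t)=0$ otherwise. For a reward with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, put $\xi=(X-\mu)/\sigma$. Define $a_j,b_j\geq0$ for $j\ge1$ by
$$a_j^2=\tfrac12\,\mathbb E\big[\xi^2g_j(\log\xi);\,\xi>1\big],\qquad b_j^2=\tfrac12\,\mathbb E\big[\xi^2g_j(\log|\xi|);\,\xi<-1\big].$$

**Theorem 3.** *For every such reward and every $n\ge2$,*
$$\Big|\frac{\mu_n(X)-\mu}{\sigma}-\sum_{j=1}^nV(a_j,b_j)\Big|\le C\log^{5/2}n.$$
*If $|\xi|\le e^T$ with $T\ge2$, the left side is at most $C\log^{5/2}T$ for all $2\le n\le\infty$.*

The constant does not depend on the reward, and no density or regular tail is assumed.

## 5 Consequences on the Chain MDP

### 5.1 Rare rewards

Integrating (1) shows that one backup already turns $\varepsilon=0.01$ into about $0.037$. Repeated backups change the power of $\varepsilon$.

**Corollary 4.** *Let $\varepsilon\to0$ and $L=\log(1/\varepsilon)$. Uniformly over $L\le n\le\infty$,*
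$$\mu_n(B_\varepsilon)=v\sqrt\varepsilon\,\Big((\pi L)^{1/4}+O(\log^{5/2}L)\Big).$$
*For fixed $z\in\mathbb R$ and $n=\lfloor L/2+z\sqrt L\rfloor$, the ratio $\mu_n(B_\varepsilon)/\mu_\infty(B_\varepsilon)$ tends to the standard normal distribution function at $z$.*

This changes decisions. Offer an agent two chains of the same length $n\ge L$, one paying $B_\varepsilon$ and the other paying $\sqrt\varepsilon$ surely. For small $\varepsilon$ and every discount, the greedy agent takes the lottery and earns only a fraction $\sqrt\varepsilon$ of the optimal value. By reflection, rare losses are exaggerated in the same way.

The logarithmic factor also matters, because it compounds. Fix $q$ so small that $w=\mu_\infty(B_q)\in(\sqrt q,1)$. Concatenate $m$ chains of length $n$, each survived with probability $q$ at its last transition, and pay $1$ for surviving all of them.

Up to discounting, the learned laws obey $X_i=\Phi^n(B_qX_{i-1})$, with independent factors and $X_0=1$. By (3) and induction, $X_m\to w^m$ in $L^{5/2}$ as $n\to\infty$. A success probability $\varepsilon=q^m$ is then valued at $\varepsilon^\beta$, where $\beta=\log w/\log q<\frac12$.

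### 5.2 Worst-case bias

**Corollary 5.** *With suprema taken over rewards of finite positive variance:*

1. *As $n\to\infty$,* $\ \sup|\mu_n(X)-\mu|/\sigma=v\sqrt{n/2}+O(\log^{5/2}n)$.
2. *As $T\to\infty$,* $\ \sup_{|\xi|\le e^T}|\mu_\infty(X)-\mu|/\sigma\sim v\sqrt{T/2}$.
3. *There is a nonnegative reward of finite variance with $\operatorname{Var}(\Phi^nX)\to0$ and $\mu_n(X)\to+\infty$.*

*The first two statements remain true when restricted to rewards in $[0,1]$.*

### 5.3 Finitely many fractions

**Theorem 6.**

1. *As $K\to\infty$,* $\ \sup|\mu_\infty^K(X)-\mu|/\sigma\sim\frac v2\sqrt{\log K}$. *The supremum is over rewards of finite positive variance, and may be restricted to rewards in $[0,1]$.*
2. *If $\varepsilon\to0$ and $K\ge\varepsilon^{-1}\log^3(1/\varepsilon)$, then $\mu^K_\infty(B_\varepsilon)\sim v\sqrt\varepsilon\,(\pi\log(1/\varepsilon))^{1/4}$.*
3. *For all large $K$ and all $0<\varepsilon\le1/K$,*
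$$c\,\sqrt K\,\log^{-3/2}K\le\frac{\mu^K_\infty(B_\varepsilon)}{\varepsilon}\le C\sqrt{K\log K}.$$

A reward too rare to fill a single cell is therefore amplified by roughly $\sqrt K$.

## 6 Conclusion

Under Huber and naive expectile backups, the mean of a skewed delayed reward moves while its distribution collapses. We have computed this displacement uniformly over finite-variance rewards. It gives a reason to prevent collapse even when only expected returns matter.

Our results concern exact tabular backups on chains, and we have not measured the effect in deep agents. The error terms are not optimized, so the bounds do not certify the leading constants at practical values of $\varepsilon$ or $K$. We do not know a closed form for $v$, or the smallest exponent that compounding can produce in a general MDP.

# Appendix

Sections A to F prove the six numbered results in order.

## A Proof of Lemma 1

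**An auxiliary operator.** On a measure space with measure $m$, consider functions $f\ge0$ with $\int(f-x)_+\,dm<\infty$ for all $x>0$. They form a convex set containing the nonnegative $L^r$ functions for $1\le r<\infty$.

For $s>0$, let $\mathcal Hf(s)$ be the unique $x\ge0$ with $\int(f-x)_+\,dm=sx$. The function $\mathcal Hf$ is continuous and nonincreasing on $(0,\infty)$, and
$$|\{\mathcal Hf>x\}|=\frac1x\int(f-x)_+\,dm,\qquad \mathcal Hf(s)=\max_{m(A)<\infty}\frac{\int_Af\,dm}{m(A)+s}.\tag{A1}$$
The second formula follows from $\int_A(f-x)\le\int(f-x)_+$. The maximum is attained at $A=\{f>\mathcal Hf(s)\}$.

We claim that if $s_1\ge\delta>0$ and $s_{i+1}\ge s_i+2\delta$, then
$$2\delta\sum_i|\mathcal H\tilde f(s_i)-\mathcal Hf(s_i)|^p\le\frac{\|\tilde f-f\|_p^p}{p-1}.\tag{A2}$$

Put $h=\tilde f-f$ and $f_t=f+th$. By (A1), $t\mapsto\mathcal Hf_t(s_i)$ is finite, convex and lower semicontinuous on $[0,1]$, hence absolutely continuous. For almost every $t$, its derivative is $F_i/(u_i+s_i)$, where
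$$A_i=\{f_t>\mathcal Hf_t(s_i)\},\qquad u_i=m(A_i),\qquad F_i=\int_{A_i}h\,dm.$$
The sets $A_i$ increase with $i$. Set $A_0=\emptyset$ and $F_0=0$, and read fractions with zero numerator as zero. Convexity of $z^{-p}$ gives
$$\frac{2\delta(p-1)|F_i|^p}{(u_i+s_i)^p}\le\frac{|F_i|^p}{(u_i+s_i-\delta)^{p-1}}-\frac{|F_i|^p}{(u_i+s_i+\delta)^{p-1}}.$$
The spacing of the $s_i$ and Hölder's inequality give
$$\frac{|F_i|^p}{(u_i+s_i-\delta)^{p-1}}\le\frac{|F_{i-1}|^p}{(u_{i-1}+s_{i-1}+\delta)^{p-1}}+\int_{A_i\setminus A_{i-1}}|h|^p\,dm.$$
The sum telescopes to $2\delta(p-1)\sum_i|F_i/(u_i+s_i)|^p\le\|h\|_p^p$. Integrating over $t$ with Minkowski's inequality proves (A2).

Taking $s_i=(2i-1)\delta$ and letting $\delta\to0$, Fatou's lemma yields
$$\|\mathcal H\tilde f-\mathcal Hf\|_{L^p(0,\infty)}\le(p-1)^{-1/p}\|\tilde f-f\|_p.\tag{A3}$$

**Proof of (2).** We may assume that both means are zero. Then $E_X(\frac12)=0$, and for $0<s<\frac12$ the expectile equation reads
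$$E_X(1-s)=\mathcal HX_+\Big(\frac s{1-2s}\Big),\qquad E_X(s)=-\mathcal HX_-\Big(\frac s{1-2s}\Big).\tag{A4}$$
The map $s\mapsto s/(1-2s)$ fixes $0$ and has derivative at least $1$. Apply (A3) if $K=\infty$, and (A2) with $\delta=1/(2K)$ otherwise. Since $|X_+-Y_+|^p+|X_--Y_-|^p\le|X-Y|^p$, we obtain (2).

For optimality, take $Y=0$ and $X=B_\varepsilon-\varepsilon$ with $\varepsilon\to0$. Then $\|X\|_p^p\sim\varepsilon$, and $E_X(1-\varepsilon t)\to1/(1+t)$ by (1). Fatou's lemma gives $\liminf\|\Phi X\|_p^p/\varepsilon\ge1/(p-1)$.

**Centering.** By (2), $\Phi_K$ preserves $L^r$ for every $r>1$. For such variables, define
$$\Psi_KX=\Phi_KX-\mathbb E\Phi_KX,\qquad d_K(X)=\mathbb E\Phi_KX-\mathbb EX.$$
If $X$ is centered, then $\Phi_K^nX=\mu^K_n(X)+\Psi_K^nX$ and $\mu_n^K(X)=\sum_{j<n}d_K(\Psi_K^jX)$.

Subtracting the mean has norm $1$ on $L^2$, and norm at most $2$ on $L^1$ and $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $2^{|p-2|/p}$. Hence, for centered $X$ and $Y$,
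$$\max\big\{\|\Psi_KX-\Psi_KY\|_p,\ |d_K(X)-d_K(Y)|\big\}\le\theta_p\|X-Y\|_p,\qquad\theta_p=\Big(\frac{2^{|p-2|}}{p-1}\Big)^{1/p}.\tag{A5}$$
Since $\theta_{5/2}=\theta<1$, summing geometric series proves (3). ∎

We record two further consequences. For centered $X$ and $Y$, (2) with $p=2$ and Pythagoras' theorem give, by induction,
$$\|\Psi_K^nX-\Psi_K^nY\|_2^2+\sum_{j<n}|d_K(\Psi_K^jX)-d_K(\Psi_K^jY)|^2\le\|X-Y\|_2^2.\tag{A6}$$
For arbitrary $X,Y\in L^2$, Cauchy–Schwarz then gives
$$|\mu^K_n(X)-\mu^K_n(Y)|\le\sqrt{n+1}\,\|X-Y\|_2.\tag{A7}$$

## B Proof of Lemma 2

For a nondecreasing function $Q$ on $(0,1)$, set $Q^\sharp(s)=(Q(1-s))_+$ for $0<s<1$, and $Q^\sharp(s)=0$ for $s\ge1$. Note that $\mathcal HQ^\sharp=\mathcal HQ_+$. We first show that, if $Q$ is centered,
$$\|(\Phi Q)^\sharp-\mathcal HQ^\sharp\|_{L^{5/2}(0,\infty)}\le C\,\mathbb E|Q|.\tag{B1}$$

Write $R=\mathcal HQ^\sharp$. The function $sR(s)=\mathbb E(Q_+-R(s))_+$ is nondecreasing and at most $\mathbb EQ_+$. For $s<\frac12$, this gives
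$$0\le R(s)-R\big(s/(1-2s)\big)\le2sR(s)\le2\,\mathbb EQ_+.$$
For $s\ge\frac12$, we have $(\Phi Q)^\sharp(s)=0$ and $R(s)\le\mathbb EQ_+/s$. Together with (A4), these bounds prove (B1).

**Existence and uniqueness.** Let $P=P_{a,b}-2(a-b)$, which is centered and belongs to $L^{3/2}$. Let $f(s)=as^{-1/2}$ on $(0,\infty)$. Since $\int(f-x)_+=a^2/x$, we have $\mathcal Hf=f$.

On $(0,1)$ we have $|P^\sharp-f|\le C(a+b)$, and $s^{-1/2}$ belongs to $L^{5/2}(1,\infty)$. Thus $\|P^\sharp-f\|_{5/2}\le C(a+b)$. By (A3) and (B1), the positive parts of $\Phi P$ and $P$ differ by at most $C(a+b)$ in $L^{5/2}$. Reflection gives the same bound for the negative parts, so $\|\Psi P-P\|_{5/2}\le C(a+b)$.

By (A5), $\Psi$ is therefore a $\theta$-contraction of the complete metric space $\{P+h:h\in L^{5/2},\ \mathbb Eh=0\}$. Banach's theorem gives a unique fixed point $W_{a,b}$, within $C(a+b)$ of $P$. For a centered $W$, the equation $\Psi W=W$ says exactly that $\Phi W-W$ is constant.

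**The speed.** By (A5), $|d(\Psi^nP)-V(a,b)|\le C(a+b)\theta^n$. In particular, $V(a,b)=\lim\mu_n(P_{a,b})/n$. Scaling and reflection give $V(a,0)=va$ and $V(0,b)=-vb$. Since $P_{0,b}\le P_{a,b}\le P_{a,0}$, monotonicity gives $-vb\le V(a,b)\le va$.

For $X=P_{1,0}$ and $x\ge1$, we have $\mathbb E(X-x)_+=1/x$ and $\mathbb E(x-X)_+=(x-1)^2/x$. Thus
$$\Phi X(\tau)=1+\sqrt{\tau/(1-\tau)}\le X(\tau)+1.$$
Iterating shows that $v\le1$, and integrating gives $d(X)=\pi/2-1$.

Finally, let $W=W_{1,0}$. Its negative part lies in $L^{5/2}$. It is nonzero, because $W$ is centered and $W\notin L^{5/2}$. By (A3) and (A4),
$$\|(W+v)_-\|_{5/2}=\|(\Phi W)_-\|_{5/2}\le(2/3)^{2/5}\|W_-\|_{5/2}.$$
This is impossible if $v\le0$. ∎

## C Proof of Theorem 3

We may assume that $\mu=0$, $\sigma=1$, and that $X$ is a nondecreasing function on $(0,1)$. Put $X_j=\Psi^jX$ and $d_j=d(X_j)$. By (A6), $\|X_j\|_2\le1$ and $|d_j|\le1$. Since $\sum_{j\ge1}g_j(t)=1$ for $t>0$,
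$$\sum_{j\ge1}(a_j^2+b_j^2)\le\tfrac12.\tag{C1}$$

**Step 1: comparison with $\mathcal H$.** Let $r_j=\mathcal H^jX^\sharp$. By (A3), $\|r_j\|_2\le1$. As $r_j$ is nonincreasing, it follows that $r_j(s)\le s^{-1/2}$.

From $X_{j+1}=\Phi X_j-d_j$, (B1) and (A3), we get
$$\|X_{j+1}^\sharp-r_{j+1}\|_{5/2}\le(2/3)^{2/5}\|X_j^\sharp-r_j\|_{5/2}+C.$$
Consequently,
$$\sup_j\|X_j^\sharp-r_j\|_{5/2}\le C.\tag{C2}$$

**Step 2: an exact formula for $r_j$.** For measurable $\varphi\ge0$ on $(0,\infty)$,
$$\int(\mathcal Hf)^2\varphi(\mathcal Hf)\,ds=\int f^2\int_0^1\varphi(uf)\,du\,dm.$$
Indeed, for $\varphi(z)=z^{-2}\mathbf 1_{z>x}$ this is (A1), and these functions determine the two measures.

A product of $j$ independent uniform variables has the law of $e^{-\Gamma}$, where $\Gamma$ has density $g_j$. Iterating the identity therefore shows that $\lambda_j(x)=|\{r_j>x\}|$ satisfies, for $j\ge1$,
$$x^2\lambda_j(x)=\int_0^\infty2e^{-2u}\,h_j(\log x+u)^2\,du,\tag{C3}$$
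where
$$h_j(y)=\Big(\tfrac12\,\mathbb E[X^2g_j(\log X-y);\,X>0]\Big)^{1/2}.$$
In particular, $h_j(0)=a_j$.

**Step 3: $h_j$ varies slowly.** For $j\ge3$, the function $\sqrt{g_j}$ is Lipschitz on $\mathbb R$. Its derivative $\psi_j$ vanishes for $t<0$, and for $t>0$ it satisfies $\psi_j(t)^2=g_j(t)(j-1-t)^2/(4t^2)$. If $N$ is Poisson with mean $t$, then
$$\sum_{j\ge3}j\,\psi_j(t)^2=\frac{\mathbb E[(N+1)(N-t)^2;\,N\ge2]}{4t^2}\le C.$$
For $t\ge1$, this follows from $\mathbb E[(N+1)(N-t)^2]=t^2+2t$. For $t\le1$, the ratio is at most $\sum_{k\ge2}(k+1)k^2/k!$.

Define nonnegative $I_j$ and $\eta_j$ by
$$I_j(y)^2=\tfrac12\,\mathbb E[X^2\psi_j(\log X-y)^2;\,X>0],\qquad\eta_j^2=\int_0^\infty\frac{I_j(y)^2}{(1+y)^2}\,dy.$$
Then $\sum_{j\ge3}j\eta_j^2\le C$, and Cauchy–Schwarz gives
$$\sum_{j=3}^n\eta_j\le C\sqrt{\log n}.\tag{C4}$$

By the Minkowski and Cauchy–Schwarz inequalities, for $y\ge0$,
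$$|h_j(y)-a_j|\le\int_0^yI_j(z)\,dz\le\eta_j(1+y)^{3/2}.$$
Since $2e^{-2u}du$ is a probability measure, (C3) yields
$$\big|x\sqrt{\lambda_j(x)}-a_j\big|\le C\eta_j(1+\log x)^{3/2}\qquad(x\ge1).$$

Fix $s\in(0,1)$. If $r_j(s)>1$, use this bound at $x=r_j(s)\le s^{-1/2}$, where $\lambda_j(x)=s$ by (A1). If $r_j(s)\le1$, then $\lambda_j(1)\le s$, and the bound at $x=1$ gives $a_j\le\sqrt s+C\eta_j$. In both cases,
$$|r_j(s)-a_js^{-1/2}|\le1+C\eta_j\,\omega(s),\qquad\omega(s)=s^{-1/2}\big(1+\log\tfrac1s\big)^{3/2}.\tag{C5}$$

**Step 4: relaxation to a wave.** Apply Steps 1–3 also to the reflected reward. Add its error sequence to $\eta_j$, which preserves (C4). Combining (C2), (C5) and Lemma 2, for $j\geq3$ we can write
$$X_j=W_{a_j,b_j}+D_j+G_j,\qquad\|D_j\|_{5/2}\le C,\qquad\|G_j\|_p\le C\eta_j\|\omega\|_{L^p(0,1)}\quad(1<p<2).$$
The sum $D_j+G_j$ is centered. We may therefore center both terms, at the cost of a factor $2$ in these bounds.

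Take $k=\lceil\log n/\log(1/\theta)\rceil\ge2$ and $p=2-1/k$. Then $\theta^k\le1/n$ and $\theta_p^{k+1}\le C$. Also,
$$\|\omega\|_p^p=\int_0^\infty e^{-y/(2k)}(1+y)^{3p/2}\,dy\le Ck^{1+3p/2}.$$
Since $1/p=\frac12+O(1/k)$, this gives $\|\omega\|_p\le Ck^2$.

Now run $k$ more backups. Use (A5) with exponent $p$ to remove $G_j$, and with exponent $5/2$ to remove $D_j$. As the wave is fixed by $\Psi$,
$$|d_{j+k}-V(a_j,b_j)|\le\theta_p^{k+1}\|G_j\|_p+\theta^{k+1}\|D_j\|_{5/2}\le Ck^2\eta_j+C/n.$$

By (C4), these errors sum to at most $C\log^{5/2}n$ over $3\le j\le n$. The sums $\sum_{j=3}^nd_{j+k}$ and $\mu_n(X)=\sum_{i<n}d_i$ differ in at most $2k+4$ terms, each bounded by $1$. The two omitted speeds are also bounded by $1$. This proves the first claim.

**Step 5: bounded rewards.** For $z>1$ and $t>0$, we have $g_j(t)\le z^{1-j}e^{(z-1)t}$. Hence $|\xi|\le e^T$ implies
$$a_j^2+b_j^2\le z^{1-j}e^{(z-1)T}.\tag{C6}$$
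Let $n_0=\lceil C_0T\rceil$, with $C_0$ a large universal constant. By (3), and by (C6) with $z=2$, both $\mu_n(X)$ and $\sum_{j\le n}V(a_j,b_j)$ vary by at most $C$ over $n_0\le n\le\infty$. For $n\le n_0$, the first claim gives the required bound. ∎

## D Proof of Corollary 4

The standardized reward takes one value in $(-1,0)$ and the value $e^t$, where $t=\frac12\log\frac{1-\varepsilon}\varepsilon=L/2+O(\varepsilon)$. Thus $b_j=0$ and $a_j^2=(1-\varepsilon)g_j(t)/2$.

Write $j-1=t+u$. Stirling's formula gives, uniformly for $|u|\le t^{0.55}$,
$$\sqrt{g_j(t)}=(2\pi t)^{-1/4}e^{-u^2/(4t)}\big(1+O(t^{-0.35})\big).$$
The remaining terms sum to $o(1)$, by the Poisson tail bound $g_j(t)\le\exp\big(-u^2/(2t+2|u|)\big)$. Comparing the sum with an integral, uniformly for $n\ge L$,
$$\sum_{j\le n}a_j=\frac{(2\pi t)^{-1/4}\sqrt{4\pi t}}{\sqrt2}+o(1)=(\pi L)^{1/4}+o(1).$$

The Gaussian profile has variance $2t\sim L$. The partial sum up to $\lfloor L/2+z\sqrt L\rfloor$ is therefore asymptotically the stated fraction of the total. Theorem 3, with $T=t$ and $\sigma=\sqrt{\varepsilon(1-\varepsilon)}$, gives both claims. ∎

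## E Proof of Corollary 5

**Upper bounds.** Lemma 2, (C1) and Cauchy–Schwarz give
$$\sum_{j\le n}|V(a_j,b_j)|\le v\sqrt{n/2}.$$
With Theorem 3, this proves the upper bound in part 1.

For part 2, fix $z>1$ and take $n=\lceil zT\rceil$. Since $z-1-z\log z<0$, (C6) shows that the terms with $j>n$ sum to $o(1)$ as $T\to\infty$. Apply Theorem 3, and then let $z\downarrow1$.

**Lower bounds.** For an integer $n\ge2$ and $\alpha\in[0,1]$, let $\xi_n$ have density $\alpha n^{-1}x^{-3}$ on $[1,e^n]$. Put its remaining mass at the point $-y$ that makes the mean zero.

The continuous part has mass at most $1/4$, first moment at most $1/n$, and second moment $\alpha$. Hence $0\le y\le4/(3n)<1$. By continuity, some $\alpha\in[1-2/n^2,1]$ makes the variance equal to $1$.

For this reward, $b_j=0$ and
$$a_j^2=\frac\alpha{2n}\int_0^ng_j(t)\,dt=\frac\alpha{2n}\,\mathbb P(N\ge j),$$
where $N$ is Poisson with mean $n$. Using $\sqrt x\ge x$ on $[0,1]$,
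$$\sum_{j\le n}a_j\ge\sqrt{\frac\alpha{2n}}\;\mathbb E\min(N,n)\ge\sqrt{\frac\alpha{2n}}\,(n-\sqrt n)=\sqrt{n/2}-O(1).$$
All the speeds are nonnegative, so Theorem 3 gives
$$\min\{\mu_n(\xi_n),\mu_\infty(\xi_n)\}\ge v\sqrt{n/2}-C\log^{5/2}n.\tag{E1}$$
This completes part 1, and part 2 on taking $n=\lfloor T\rfloor$. An increasing affine map places $\xi_n$ in $[0,1]$ without changing the standardized bias.

**Divergence.** Repeat the construction with density $\alpha x^{-3}(\log x)^{-3/2}$ on $[e^4,\infty)$, whose second moment is again $\alpha$. We obtain a standardized $\xi>-1$ with $\alpha\ge\frac12$. Here $b_j=0$, and for large $j$,
$$a_j^2=\frac\alpha2\int_4^\infty g_j(t)\,t^{-3/2}\,dt\ge cj^{-3/2},$$
because the mass of $g_j$ on $[4,2j]$ tends to $1$. By Theorem 3, the nonnegative reward $X=\xi+1$ has $\mu_n(X)\ge cn^{1/4}$ for large $n$.

For any bounded centered $Y$, (A6) and (A5) give $\limsup_n\|\Psi^n\xi\|_2\le\|\xi-Y\|_2$. The right side can be made arbitrarily small, so the variance tends to zero. ∎

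## F Proof of Theorem 6

**Discretization error.** We first show that, for centered $Z\in L^{5/2}$ and $2\le K<\infty$,
$$|\mu_\infty^K(Z)-\mu_\infty(Z)|\le CK^{-1/10}\sqrt{\log K}\,\|Z\|_{5/2}.\tag{F1}$$

By (2), both $\Phi Z$ and $\Phi_KZ$ have $L^{5/2}$ norm at most $\|Z\|_{5/2}$. On the two end cells, Hölder's inequality bounds their $L^2$ distance by $CK^{-1/10}\|Z\|_{5/2}$.

On the other cells, $\Phi Z$ is monotone and bounded in absolute value by $\|\Phi_KZ\|_\infty\le K^{2/5}\|Z\|_{5/2}$. The squared distance there is at most $1/K$ times the sum of the squared oscillations over the cells, hence at most $4K^{-1/5}\|Z\|_{5/2}^2$. Therefore
$$\|\Phi_KZ-\Phi Z\|_2\le CK^{-1/10}\|Z\|_{5/2}.$$

With $Z_i=\Phi_K^iZ$, we have the telescoping identity
$$\mu_n^K(Z)-\mu_n(Z)=\sum_{i<n}\big[\mu_{n-i-1}(\Phi_KZ_i)-\mu_{n-i-1}(\Phi Z_i)\big].$$
Apply the previous bound to $Z_i-\mathbb EZ_i$. By (A7) and (A5), the $i$-th term is at most $C\sqrt n\,K^{-1/10}\theta^i\|Z\|_{5/2}$ in absolute value. Taking $n=\lceil\log K/\log(1/\theta)\rceil$ and using (3) proves (F1).

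**Part 1.** Let $X$ be standardized, and put $Y_m=\Psi_K^mX$ for $m\ge1$. Each $Y_m$ is constant on $K$ equal cells, with $\|Y_m\|_2\le1$. Hence $\|Y_1\|_{5/2}\le K^{1/10}$, and
$$\|Y_m\|_\infty\le\sqrt K\,\|Y_m\|_2,\qquad\|Y_m\|_{5/2}\le\theta^{m-1}K^{1/10}.$$

Take $m=\lceil C_0\log\log K\rceil$ with $C_0$ large. By (A7) and (F1),
$$\mu_\infty^K(X)=\mu_m^K(X)+\mu_\infty^K(Y_m)=\mu_\infty(Y_m)+O(\sqrt{\log\log K}).$$
Part 2 of Corollary 5, with $T=\frac12\log K$, bounds $|\mu_\infty(Y_m)|$ by $(\frac v2+o(1))\sqrt{\log K}$, uniformly in $X$.

For the lower bound, take $\xi_n$ from Appendix E with $n=\lfloor\frac12\log K-3\log\log K\rfloor$. It satisfies
$$\|\xi_n\|_{5/2}\le e^{n/5}\le K^{1/10}(\log K)^{-3/5}.$$
The error in (F1) therefore tends to zero, and (E1) gives the matching bound.

**Part 2.** We have $\|B_\varepsilon-\varepsilon\|_{5/2}\le2\varepsilon^{2/5}$, and $K^{-1/10}\sqrt{\log K}$ is decreasing for large $K$. For $K\ge L^3/\varepsilon$, the error in (F1) is thus $O(\sqrt\varepsilon\,L^{1/5})$. This is negligible compared with the main term of Corollary 4.

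**Part 3.** We use $\mu_\infty^K(B_\varepsilon)=\mu_\infty^K(\Phi_KB_\varepsilon)$. By (1), $E_{B_\varepsilon}(1-s)\le2\varepsilon/s$. Summing squares over the midpoints gives $\|\Phi_KB_\varepsilon\|_2\le C\varepsilon\sqrt K$. Part 1 now gives the upper bound.

For the lower bound, let $q=\lceil\log^3K\rceil/K$. For large $K$ we have $\varepsilon\le q\le\frac12$, so (1) gives $E_{B_\varepsilon}(1-q)\ge\varepsilon/(4q)$. Since $1-q$ is a cell boundary,
$$\Phi_KB_\varepsilon\ge\frac{\varepsilon}{4q}\,\mathbf 1_{(1-q,1)}.$$
Part 2 applies to $B_q$, and gives $\mu_\infty^K(B_q)\ge4\sqrt q$ for large $K$. By monotonicity and scaling,
$$\mu_\infty^K(B_\varepsilon)\ge\varepsilon/\sqrt q\ge c\,\varepsilon\sqrt K\,\log^{-3/2}K.\qquad∎$$
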